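\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Fluid and Diffusion Limits of Randomly Seeded Push Dissemination in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a connected undirected network of $n$ nodes, each of which initially holds a piece of data with probability $p$, independently of the others. The data spreads by the push algorithm with a fixed fanout, and nothing else is assumed about the network. We run the algorithm backward as a set valued random walk, bound the influence of a single node on the spread, and obtain the following results.
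1) For fixed $p\in(0,1)$ the infected proportion follows a deterministic curve, uniformly over all rounds; on the worst network its expected maximal deviation from the curve is $\exp(-\Theta(\sqrt{\log n}))$.
2) The initial density needed for such a fluid limit is $(\log n)^{-2+o(1)}$: the limit holds on all networks if $p\gg(\log\log n)^8/\log^2n$ and fails on some if $1/n\ll p\ll1/\log^2n$.
3) For fixed $p$ the number of infected nodes after $o(\log n)$ rounds is asymptotically normal, provided the expected susceptible proportion stays away from $0$.
4) For fixed $p$ the number of rounds needed to infect a proportion $\lambda$ is deterministic to first order, for all $\lambda$ outside a set of vanishing measure.
For the pull algorithm the fluid limit can fail after a single round.
\end{abstract}

\section{Introduction}

The \emph{push algorithm} spreads a piece of data through a network in rounds. Nodes that have the data are called \emph{infected} and the rest \emph{susceptible}. In a round, every infected node $x$ selects $\min(c,d_x)$ of its $d_x$ neighbors uniformly at random and infects them. The \emph{fanout} $c\ge1$ is a fixed integer. In the \emph{pull algorithm} the susceptible nodes do the selecting, and they become infected on selecting an infected node. By a \emph{network} we mean a connected simple undirected graph with $n\ge2$ nodes.

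\c{C}a\u{g}lar and Sezer \cite{CS} analyze push on the fully connected network, starting from a positive proportion of infected nodes. They show that the infected proportion has a deterministic fluid limit, that the deviations from it are Gaussian, and that the number of rounds needed to reach a given level is almost always deterministic. They name the extension to other topologies as an important direction. The present paper shows that these three phenomena need no assumption on the topology, and finds how accurate the fluid limit is and how many initially infected nodes it requires.

We call the initially infected nodes \emph{seeds}. On a general network their location matters. If two equal cliques are joined by one link and the seeds fill one clique, everything depends on the random time at which that link is used. We therefore let each node be a seed with probability $p$, independently. Let $I_t$ be the number of infected nodes after $t$ rounds, and define
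\[
\varphi_t\doteq\E[I_t]/n,\qquad
\mathcal E(n,p)\doteq\max\ \E\Big[\sup_{t\ge0}|I_t/n-\varphi_t|\Big],
\]
where the maximum is over all networks with $n$ nodes. Our main result is that $\mathcal E$ is governed by
\[
\Lambda\doteq(p\log^2n)^{1/4}.
\]
Theorems \ref{t:fluid} and \ref{t:lower} say that, for $p$ bounded away from $1$ and $n$ large,
\begin{equation}\label{e:main}
p^3e^{-C(1+\Lambda)}\le\mathcal E(n,p)\le(2/p)^Ce^{-a\Lambda/\log(2/p)},
\end{equation}
with constants $a,C>0$. For fixed $p$ this gives $\mathcal E=\exp(-\Theta(\sqrt{\log n}))$. So the fluid limit always holds, but the fluctuations of $I_t$ can be as large as $n^{1-o(1)}$. The upper bound tends to $0$ if $p\gg(\log\log n)^8/\log^2n$. In the other direction, for $1/n\ll p\ll1/\log^2n$, Theorem \ref{t:fail} gives networks and times at which $I_t/n$ converges to a nondegenerate Bernoulli variable.

The difficulty lies in the number of rounds. One node can affect at most $(1+c)^t$ nodes in $t$ rounds, so concentration for bounded $t$ is easy. But push can need of order $n$ rounds to make visible progress, as it does on a star, and by then one node may have infected a positive proportion of the network. One has to show that the other seeds would have infected nearly all of the same nodes by the same time.

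Section \ref{s:walk} represents the state of a node by a backward random walk and reduces the problem to a bound on the influence of one node. Section \ref{s:influence} proves this bound. Its central step retraces a walk of $K$ nodes in the opposite direction in about $\sqrt K$ moves, which is the source of the square in $1/\log^2n$. Section \ref{s:limits} derives the fluid limit, states the Gaussian limit for fixed $p$ and $o(\log n)$ rounds (Theorem \ref{t:clt}), compares push with pull, constructs the worst networks and treats the number of rounds. The proof of Theorem \ref{t:clt} uses more standard tools and is given in the appendix.

Let us review the earlier work closest to ours. Precise results on push mostly concern one seed and a specific class of networks: complete graphs \cite{FG,Pi,DPR2}, random regular graphs \cite{FP} and expanders \cite{FP,DPR1}. \cite[Lemma 2.1]{DPR1} bounds the conditional variance of a single round on any graph. Such a bound does not control how later rounds amplify the deviation. \cite{ABHS} proves that epidemics started from a positive density of random seeds are concentrated, under conditions on the neighborhoods of the network such as local convergence, and \cite{MHZ} extends this to dynamic graphs. As in those works, our starting point is that a backward exploration from a node soon meets a seed; backward explorations are also the main tool of \cite{BR}. Without conditions on the degrees, however, the explorations from most nodes can run into the same node, and this is the situation we must handle. Aldous \cite{A1,A2} proves weak concentration results on general networks with symmetric transmission rates. These concern the emergence of a giant component and first passage times, the latter under a condition on the slowest link of the optimal path. The rates of push are not symmetric, and our results need no such condition. We do not know of an earlier law of large numbers for push that is uniform in both the network and the time.

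Several of our tools are borrowed. The exponential thresholds of subsection \ref{ss:reverse} are a version of Sellke's construction \cite{Se}, and the way we use them was suggested by the comparison of site and bond percolation \cite{Ku}. The examples are built from the diamonds of \cite{ACMW}. The control of a quadratic variation by second differences in the appendix is in the spirit of \cite{Ch}.

Logarithms are natural. Constants, including those in $O(\cdot)$, depend only on $c$ unless we say otherwise.

\section{Backward Walk Representation}\label{s:walk}

Let every node, infected or not, make its selection in every round. A node $x$ selects a given neighbor with probability
\[
q_x\doteq\min(1,c/d_x).
\]
The probability $\pi_x(m)$ that it selects at least one of $m\ge1$ given neighbors satisfies
\begin{equation}\label{e:pi}
\max(q_x,m/d_x)\le\pi_x(m)\le mq_x,\qquad1-\pi_x(m)\le e^{-mq_x}.
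\end{equation}

Fix $t$ and call round $t+1-j$ the $j^{th}$ \emph{step}. For a node $v$ set $B_v(0)\doteq\{v\}$ and
\[
B_v(j)\doteq B_v(j-1)\cup\{x:x\text{ selects a member of }B_v(j-1)\text{ in step }j\}.
\]
Then $v$ is susceptible after $t$ rounds if and only if $B_v(t)$ contains no seed. We call $B_v$ the \emph{walk} from $v$. It is a Markov chain, independent of the seeds. In each step the outside nodes join independently, a node $x$ with $m$ neighbors inside joining with probability $\pi_x(m)$. These dynamics do not depend on $t$, so we can run the walk indefinitely. If $z\in B_v(j)$, the walk started from $z$ after step $j$ and driven by the later selections stays inside $B_v$.

A walk with many more than $1/p$ nodes is very likely to contain a seed, so only small walks matter. For an integer $K\ge1$ and $r\le t$ define
\[
\beta_v(u;r,t)\doteq\p\big(u\in B_v(r),\ |B_v(t)|\le K\big),\qquad M(u,t)\doteq\sum_v\beta_v(u;t,t).
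\]
We call $M(u,t)$ the \emph{influence} of $u$. It controls the fluctuations of $I_t$ from both sides.

\begin{lemma}\label{l:var}
Let $M=\max_uM(u,t)$. For every $\delta>0$,
\[
2p(1-p)^K\frac Mn\le\E|I_t/n-\varphi_t|\le\sqrt{K\delta}+2e^{-pK}+\frac{2(K+1)}{\delta}\,\frac Mn.
\]
\end{lemma}

\begin{proof}
The conditional means of $I_t$ given that $u$ is, and is not, a seed differ by
\[
\sum_v\p\big(u\in B_v(t),\ B_v(t)\setminus\{u\}\text{ has no seed}\big)\ge(1-p)^{K-1}M(u,t).
\]
Jensen's inequality now gives the lower bound.

For the upper bound, order the members of a walk by their joining steps, breaking ties in a fixed way. Let $\psi_w(x)$ be the probability that $x$ is among the first $K+1$ members of $B_w(t)$. The set $U\doteq\{x:\sum_w\psi_w(x)>\delta n\}$ has at most $(K+1)/\delta$ elements. Let $A_v$ be the event that $B_v(t)$ has at most $K$ nodes, no seed and no node of $U$, and let $N\doteq\sum_v1_{A_v}$. Then $n-I_t-N\ge0$ and
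\[
\E[n-I_t-N]\le ne^{-pK}+|U|M.
\]
It therefore suffices to show $\var(N)\le K\delta n^2$.

Condition on $A_v$ and on $B_v(0),\dots,B_v(t)$, and write $B=B_v(t)$. The seeds outside $B$ keep their law and the selections remain independent. The selection of $x\notin B$ in step $j$ is now uniform among those that miss $B_v(j-1)$. We can generate it from an unconditioned selection, by replacing the chosen members of $B_v(j-1)$ with uniformly chosen new neighbors outside $B_v(j-1)$. This couples the conditioned model with an unconditioned copy that has the same seeds outside $B$.

Suppose that in the copy none of the first $K+1$ members of the walk from $w$ is in $B$. By induction, each of them joins the walk from $w$ no later in the conditioned model. Hence, if $A_w$ holds in the conditioned model, it holds in the copy. So the conditional probability of $A_w$ is at most $\p(A_w)+\sum_{x\in B}\psi_w(x)$. Summing over $w$ and using $B\cap U=\emptyset$ gives $\E[N\mid A_v]\le\E[N]+K\delta n$. Thus $\var(N)\le K\delta n\,\E[N]\le K\delta n^2$.
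\end{proof}

\section{Influence of a Single Node}\label{s:influence}

Throughout this section $h$ is a real number with $1\le h\le K\le e^h$. The goal is the following bound.

\begin{proposition}\label{p:influence}
There are constants $C_0$ and $C$ such that, if
\begin{equation}\label{e:cond}
C_0\,h\sqrt{Kh}\,\log^2(2K/h)\le\log n,
\end{equation}
then $M(u,t)\le Cne^{-h}$ for every network with $n$ nodes, every node $u$ and every $t$.
\end{proposition}

We first study walks that stay small for some time after they meet $u$. Call a pair of integers $0\le r<t$ \emph{admissible} if $t\le e^{5h}(t-r)$. Subsection \ref{ss:reverse} deals with starting nodes whose degree is not much larger than $t$, and subsection \ref{ss:depth} with the others.

\subsection{Reversing the walk}\label{ss:reverse}

\begin{lemma}\label{l:reverse}
Let $R\doteq\sqrt{Kh}\,\log(2K/h)$. For every node $u$ and every admissible pair $(r,t)$,
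\[
\sum_v\min(1,q_vt)\,\beta_v(u;r,t)\le e^{O(R)}.
\]
\end{lemma}

\begin{proof}
We will construct all of the walks from one family of node weights. We will then show that a node $v$ whose walk meets $u$ and stays small can be found from $u$ by a search with a short description.

\emph{Step 1: the weights.} Let the $\omega_x$ be independent and exponential with rates $q_x$. Construct the walk from $v$ as follows. Consider a step in which $x$ is outside and has $m\ge1$ neighbors inside, and put $H=-\log(1-\pi_x(m))\in(0,\infty]$. The \emph{exposure} of $x$, initially $0$, increases by $\min(H,1)/q_x$, and $x$ joins if its exposure reaches $\omega_x$. If it does not and $H>1$, an independent coin lets $x$ join with probability $1-e^{1-H}$.

By lack of memory, this walk has the law of $B_v$. It does not depend on $\omega_v$. We use the same weights for all $v$, which is allowed because the lemma involves only the law of each walk separately.

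Since $\pi_x(m)\le\min(H,1)\le2\pi_x(m)$, \eqref{e:pi} shows that each increase of the exposure lies in $[1,2m]$, and that $1/q_x\le2m$ whenever the coin is used. Give a path $y_0,\dots,y_j$ the \emph{length} $\sum_{i=1}^j(1+\omega_{y_i})$. A node $x$ joins at most $\lceil\omega_x\rceil$ steps after any of its neighbors. So, for integer $s$,
\begin{equation}\label{e:ball}
\begin{gathered}
\text{if $z\in B_v(t-s)$ and some path from $z$ to $y$}\\
\text{has length less than $s+1$, then $y\in B_v(t)$.}
\end{gathered}
\end{equation}

\emph{Step 2: a path from $u$ to $v$.} Suppose $u\in B_v(r)$ and $|B_v(t)|\le K$. Put $x_0=u$, and let $x_{i+1}$ be the neighbor of $x_i$ that joined first, with ties broken in a fixed way. Stop on reaching $x_\ell=v$. Let $t-s_i$ be the joining step of $x_i$ and put $s_{\ell+1}=2t$, so that
\[
t-r\le s_0<s_1<\dots<s_\ell=t<s_{\ell+1}.
\]
Define
\[
\mu_i\doteq\frac{1+\omega_{x_i}}{s_{i+1}-s_i},\qquad0\le i\le\ell.
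\]

For $i<\ell$ let $m_i$ be the number of neighbors of $x_i$ that joined strictly before it. They joined in the steps $[t-s_{i+1},t-s_i)$. These intervals are disjoint, so $\sum_im_i\le K$. The node $x_i$ was exposed for $s_{i+1}-s_i$ steps, so its final exposure is at most $2m_i(s_{i+1}-s_i)$.

Condition on the trajectory and on which nodes joined by a coin. If $x_i$ did not join by a coin, $\omega_{x_i}$ is at most its final exposure. If it did, $\omega_{x_i}$ exceeds the final exposure by an exponential variable of mean $1/q_{x_i}\le2m_i$. In both cases the conditional mean of $\mu_i$ is at most $5m_i$. Hence $\sum_{i<\ell}\mu_i\le10K$ with conditional probability at least $1/2$. Independently, $\omega_v\le t$ with probability at least $\min(1,q_vt)/2$, and then $\mu_\ell\le2$. Thus the event
\[
A_v^*\doteq\Big\{u\in B_v(r),\ |B_v(t)|\le K,\ \sum_{i\le\ell}\mu_i\le12K\Big\}
\]
has probability at least $\min(1,q_vt)\beta_v(u;r,t)/4$. It remains to show $\sum_v\p(A_v^*)\le e^{O(R)}$.

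\emph{Step 3: the search.} A \emph{state} $(z,W)$ consists of a node $z$ and a set $W\not\ni z$ of unexamined nodes. Let $\rho(y)$ be the least length of a path from $z$ to $y$ inside $W\cup\{z\}$. An \emph{instruction} is a triple of integers $k,k'\ge1$ and $j\ge0$. It acts on a state as follows.

Let $S$ be the set of the $k$ nodes with the smallest $\rho$, including $z$. If fewer than $k$ nodes are reachable, the state has no successors. Let $\partial S$ be the set of nodes of $W\setminus S$ with a neighbor in $S$, and let $\bar\rho=\max_S\rho$. For $y\in\partial S$ let $\rho_y$ be the least value of $\rho$ on its neighbors in $S$. Given $S$ and the weights in $S$, all that is known about $\omega_y$ is $\rho_y+1+\omega_y>\bar\rho$. So the variables
\[
e_y\doteq\omega_y-(\bar\rho-\rho_y-1)_+,\qquad y\in\partial S,
\]
are conditionally independent and exponential with rates $q_y$. They satisfy
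\begin{equation}\label{e:resid}
e_y\le\omega_y,\qquad\rho(y)\le\bar\rho+1+e_y.
\end{equation}
Let $e_{(k')}$ be the $k'^{\,th}$ smallest of them, or $\infty$ if there are fewer than $k'$. The \emph{successors} of the state are the states $(y,W\setminus(S\cup\partial S))$ with $y\in\partial S$ and $e_y\le2^je_{(k')}$.

Let $e^{-y}\ge e_{(k')}$ be the $k'^{\,th}$ smallest value when $y$ is left out. The distribution function of $e_y$ is concave on $[0,\infty)$, so the expected number of successors is at most
\[
\sum_y\p(e_y\le2^je^{-y})\le2^j\sum_y\p(e_y\le e^{-y})\le2^jk'.
\]

A \emph{program} is a sequence of $L\ge0$ instructions. It starts from the state with $z=u$ and all other nodes unexamined, and applies each instruction to all successors produced by the previous one. From each final state it \emph{outputs} the $K$ nodes with the smallest $\rho$, or all reachable nodes if there are fewer. Along each branch the weights of the unexamined nodes are independent of the history of that branch. Hence the expected number of outputs is at most
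\begin{equation}\label{e:outputs}
K\prod2^jk',
\end{equation}
where the product is over the instructions.

\emph{Step 4: on $A_v^*$ a short program outputs $v$.} We choose the instructions so as to pass through states $(x_i,W)$ with $x_{i+1},\dots,x_\ell\in W$. The initial state is of this form. In such a state let $S=\{y:\rho(y)\le s_i/2\}$. By \eqref{e:ball}, $S\subset B_v(t)$, so $|S|\le K$. If $v\in S$ we stop, and $v$ is output.

Otherwise let $i'$ be the largest index with $x_{i'}\in S\cup\partial S$. Then $i'>i$. Also $x_{i'}\in\partial S$, by the maximality of $i'$ if $i'<\ell$ and by $v\notin S$ if $i'=\ell$. Use the instruction with
\[
k=|S|,\qquad k'=1+|\{y\in\partial S:e_y<s_i/2\}|,
\]
and the least $j\ge0$ such that $2^js_i/2\ge\omega_{x_{i'}}$. Since $e_{(k')}\ge s_i/2$, the node $x_{i'}$ gives a successor, and this successor has the required form.

By \eqref{e:ball} and \eqref{e:resid}, the nodes counted by $k-1$ and $k'-1$ belong to $B_v(t)$. They are removed from $W$, so none is counted twice. If the program has $L$ instructions, we get
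\begin{equation}\label{e:ksum}
\sum(k+k')\le K+2L.
\end{equation}

To the move from $i$ to $i'$ attach
\[
\bar\mu=\sum_{i<g\le i'}\mu_g,\qquad\delta=\log(s_{i'+1}/s_i).
\]
Summing over the moves gives $\sum\bar\mu\le12K$ and, by admissibility, $\sum\delta\le2\log(2t/s_0)\le12h$. Because $x_{i'}\notin S$,
\begin{equation}\label{e:move}
s_i/2<\sum_{i<g\le i'}(1+\omega_{x_g})\le\bar\mu\,(s_{i'+1}-s_i)=\bar\mu\,s_i(e^\delta-1).
\end{equation}
So every move has $\delta\ge1$ or $\bar\mu\delta\ge1/4$. Put $\theta\doteq\sqrt{h/K}\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:L}
L\le12h+2\sum\sqrt{\bar\mu\delta}\le36\sqrt{Kh}=36\,\theta K.
\end{equation}
\eqref{e:move} also gives $2^j\le4(1+\bar\mu)e^\delta\le(4/\theta)e^{\theta\bar\mu+\delta}$. Therefore
\begin{equation}\label{e:jsum}
\prod2^j\le(4/\theta)^Le^{12\theta K+12h}\le e^{CR}
\end{equation}
for an absolute constant $C$.

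\emph{Step 5: summation.} By Step 4, $\sum_v\p(A_v^*)$ is at most the sum of \eqref{e:outputs} over all programs that satisfy \eqref{e:ksum}, \eqref{e:L} and \eqref{e:jsum}. Such a program has $\sum(k+k')\le73K$, and hence
\[
\prod2^jk'\le e^{2CR+73\theta K}\prod2^{-j}k'e^{-\theta(k+k')}.
\]
The sum of $2^{-j}k'e^{-\theta(k+k')}$ over all instructions is at most $2\theta^{-3}$. Thus
\[
\sum_v\p(A_v^*)\le Ke^{2CR+73\theta K}\sum_{L\le36\theta K}(2\theta^{-3})^L\le e^{O(R)}.\qedhere
\]
\end{proof}

\subsection{The walk among nodes of high degree}\label{ss:depth}

Fix an admissible pair $(r,t)$ and let
\[
\mathcal H\doteq\{x:q_xt\le K^{-2}\}.
\]
For $v\in\mathcal H$ let $B_v'\subset B_v$ be the walk, driven by the selections, that only nodes of $\mathcal H$ may join. Each new member takes as its parent one of the members it selected, chosen in a fixed way. This makes $B_v'$ a tree, and the \emph{generation} of a member is its distance from $v$ in this tree. The next lemma says that a tree which stays small is unlikely to be deep.

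\begin{lemma}\label{l:depth}
Let $J\doteq\lceil32h\log(2K/h)\rceil$. The probability that $|B_v'(t)|\le K$ and $B_v'(r)$ has a member of generation greater than $J$ is at most $e^{1-h}$.
\end{lemma}

\begin{proof}
We may assume $r\ge1$. Consider the branching process with types in $\mathcal H$ in which an individual of type $x$ has, in every step after its birth, a Poisson$(q_y)$ number of children of each type $y\in\mathcal H$ adjacent to $x$.

Fix a possible history of $B_v'$ up to step $t$, with its joining steps and parents, that has at most $K$ members. Let $m_y(j)$ be the number of neighbors of $y$ that are members before step $j$. The branching process started from $v$ produces this history with probability
\[
\prod_{\text{members }y\ne v}q_y\ \cdot\ \exp\Big(-\sum_{j\le t}\sum_{y\in\mathcal H}m_y(j)q_y\Big).
\]
By \eqref{e:pi}, its probability for $B_v'$ is at most the same expression with the members left out of the inner sum. The terms left out total at most $tK^2\max_{\mathcal H}q\le1$. So it suffices to prove the bound $e^{-h}$ for the branching process.

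Put $\kappa=h/K$ and $s_*=t-r+1\ge2$. Let $Z_s$ be the population after $s$ steps. For $s\ge s_*$ let $Y_s$ be the sum of $2^{\text{generation}}$ over the individuals born by step $s-s_*$. The event in question implies $Z_t\le K$ and $Y_t\ge2^J$. Define functions of the initial type $x$ by
\[
f_s(x)\doteq-\log\E_x[e^{-\kappa Z_s}],\qquad w_s(x)\doteq e^{f_s(x)}\E_x[Y_se^{-\kappa Z_s}].
\]
Let $Qf(x)$ be the sum of $q_yf(y)$ over the neighbors $y\in\mathcal H$ of $x$. Conditioning on the first step gives
\begin{align*}
f_{s+1}&=f_s+Q(1-e^{-f_s}),&f_0&=\kappa,\\
w_{s+1}&=w_s+2Q(e^{-f_s}w_s),&w_{s_*}&=1.
\end{align*}
In particular $f_s$ increases with $s$.

We bound $w$ by running $f$ at triple speed. Fix $s_0\ge s_*$ and put $s_1=\lfloor3s_0/2\rfloor\ge4s_0/3$. For $s_0\le s\le s_1$ let
\[
F_s=f_{3(s-s_0)},\qquad g_s=f_s+F_s/\kappa.
\]
Then $\kappa\le F_s\le f_s$. So $g_s\le(2/\kappa)f_s$, while $g_{s_0}=1+f_{s_0}$. The inequalities $1-e^{-f}\ge e^{-f}(2f-1)$ and $1-e^{-F}\ge Fe^{-F}$ give, for $s<s_1$,
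\begin{align*}
g_{s+1}-g_s&\ge Q\big(1-e^{-f_s}+3(1-e^{-F_s})/\kappa\big)\\
&\ge Q\big(e^{-f_s}(2f_s-1+3F_s/\kappa)\big)\ \ge\ 2Q(e^{-f_s}g_s).
\end{align*}
Hence, for a number $A$, the bound $w_{s_0}\le A(1+f_{s_0})$ implies
\[
w_s\le Ag_s\le(2A/\kappa)(1+f_s),\qquad s_0\le s\le s_1.
\]
Since $t/s_*\le e^{5h}$, at most $19h$ such intervals cover $[s_*,t]$. Using $e^{-f}(1+f)\le1$ we get $\E_v[Y_te^{-\kappa Z_t}]\le(2/\kappa)^{19h}$. Markov's inequality now gives
\[
\p(Z_t\le K,\ Y_t\ge2^J)\le e^h2^{-J}(2K/h)^{19h}\le e^{-h}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:influence}}

We first prove that, for admissible $(r,t)$,
\begin{equation}\label{e:adm}
\sum_v\beta_v(u;r,t)=O(ne^{-h}).
\end{equation}
Let $T=e^{O(R)}$ be the bound of Lemma \ref{l:reverse}, enlarged so that $T\ge e^h$. If $C_0$ is large, \eqref{e:cond} gives $T^2\le n$. Suppose $t\ge T^2$. Then $\min(1,q_vt)\ge T^2/n$ for every $v$, and Lemma \ref{l:reverse} bounds the left side of \eqref{e:adm} by $n/T$.

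Now suppose $t<T^2$ and write $\Delta=t-r$. Let $\mathcal Z$ consist of $u$ and of the nodes $z\notin\mathcal H$ such that
\[
\beta_z(u;s-\Delta,s)>e^{-2h}\quad\text{for some }s\in[\Delta,t].
\]
The pairs $(s-\Delta,s)$ are admissible, and $\min(1,q_zs)\ge1/(K^2t)$ for $z\notin\mathcal H$. So Lemma \ref{l:reverse} gives
\[
|\mathcal Z|\le1+t^2K^2e^{2h}T\le2T^9.
\]

Suppose $u\in B_v(r)$ and $|B_v(t)|\le K$. There is a path from $u$ to $v$ on which each node joined by selecting the next. Let $z$ be the last node of this path outside $\mathcal H$, or $z=u$ if there is none. The nodes after $z$, if there are any, join $B_v'$ in the same steps in which they join $B_v$. So one of the following holds.
\begin{enumerate}
\item[(a)] $z\notin\mathcal Z$.
\item[(b)] $v\in\mathcal H$ and the event of Lemma \ref{l:depth} occurs.
\item[(c)] $v$ can be reached from $\mathcal Z$ by following at most $J+1$ selections made in the $t$ steps.
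\end{enumerate}

In case (a), $z\notin\mathcal H\cup\mathcal Z$ joined in some step $j\le r$. Put $s=t-j$. The walk started from $z$ after step $j$ contains $u$ after $s-\Delta$ steps and has at most $K$ nodes after $s$ steps. Given the first $j$ steps, this has probability at most $e^{-2h}$. Hence (a) has probability at most
\[
e^{-2h}\sum_{z,j}\p\big(z\text{ joins in step }j,\ |B_v(j)|\le K\big)\le Ke^{-2h}\le e^{-h}.
\]
Case (b) has probability at most $e^{1-h}$. The number of nodes $v$ satisfying (c) is always at most $|\mathcal Z|(1+ct)^{J+1}=e^{O(JR)}$. For large $C_0$, \eqref{e:cond} makes this at most $\sqrt n\le ne^{-h}$. This proves \eqref{e:adm}.

It remains to pass to $r=t$. The case $t=0$ is trivial. Suppose $1\le t<e^{3h}$. Given $B_v(t-1)\not\ni u$, whether $u$ joins in step $t$ is independent of $B_v(t)\setminus\{u\}$. If it joins and $|B_v(t)|\le K$, then $|B_v(t)\setminus\{u\}|\le K-1$. The last event implies $|B_v(t)|\le K$ whatever $u$ does. So \eqref{e:pi} gives
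\[
\beta_v(u;t,t)\le\beta_v(u;t-1,t)+q_u\sum_{x\text{ adjacent to }u}\beta_v(x;t-1,t).
\]
Since $q_ud_u\le c$ and $(t-1,t)$ is admissible, \eqref{e:adm} gives the result.

Finally suppose $t\ge e^{3h}$. Let $\sigma$ be the first step at which $|B_v|>K$. Given the sequence of distinct sets visited, $\sigma$ is a sum of at most $K$ independent geometric variables. If $\sigma=s$, one of them is at least $s/K$. A geometric variable takes the value $i$ with probability at most $1/i$, so conditioning on the other summands gives $\p(\sigma=s)\le K^2/s$. With $\Delta=\lfloor te^{-3h}\rfloor$ we obtain
\[
\beta_v(u;t,t)\le\beta_v(u;t,t+\Delta)+K^2\Delta/t\le\beta_v(u;t,t+\Delta)+e^{-h}.
\]
The pair $(t,t+\Delta)$ is admissible, and \eqref{e:adm} completes the proof.\qed

\section{Fluid and Diffusion Limits}\label{s:limits}

Recall that $\Lambda=(p\log^2n)^{1/4}$.

\begin{theorem}\label{t:fluid}
There are $a,C>0$, depending only on $c$, such that for all $n\ge2$ and $p\in(0,1)$,
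\[
\mathcal E(n,p)\le(2/p)^C\exp\Big(-\frac{a\Lambda}{\log(2/p)}\Big).
\]
In particular, $\mathcal E(n,p_n)\to0$ if $p_n\log^2n/(\log\log n)^8\to\infty$.
\end{theorem}

\begin{proof}
Let $h=16a\Lambda/\log(2/p)$ and $K=\lceil h/p\rceil$. We may assume that $h/\log(2/p)$ exceeds a large constant, since otherwise the bound is at least $1$ for large $C$. Then $1\le h\le K\le2h/p\le e^{h/4}$. The left side of \eqref{e:cond} is $O(a^2\log n)$, so Proposition \ref{p:influence} applies if $a$ is small. Lemma \ref{l:var} with $\delta=e^{-h/2}$ gives
\[
\E|I_t/n-\varphi_t|=O(e^{-h/8})
\]
for all $t$, and by bounded convergence also for $t=\infty$.

Split the times into at most $N$ intervals according to the value of $\lceil N\varphi_t\rceil$. Both $I_t$ and $\varphi_t$ are nondecreasing. So on each interval $|I_t/n-\varphi_t|$ is at most $1/N$ plus the sum of its values at the two ends. Thus $\mathcal E(n,p)\le1/N+O(Ne^{-h/8})$, and we take $N=\lceil e^{h/16}\rceil$.
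\end{proof}

In the early rounds the deviations from the fluid limit are Gaussian, again on every network.

\begin{theorem}\label{t:clt}
Fix $p\in(0,1)$ and take any sequence of networks with $n\to\infty$.
\begin{enumerate}
\item[1)] If $t=o(\log n)$ and $\varphi_t$ stays bounded away from $1$, then
\[
(I_t-n\varphi_t)/\sqrt{\var(I_t)}\Rightarrow N(0,1).
\]
\item[2)] For fixed $t$, the vector $n^{-1/2}(I_s-n\varphi_s)_{s\le t}$ has bounded covariances. Along any subsequence on which they converge, the vector converges weakly to the centered Gaussian vector with the limiting covariances.
\end{enumerate}
\end{theorem}

The proof is in the appendix.

\subsection{Comparison of push and pull}\label{ss:pull}

On the fully connected network, a push round and a pull round infect nearly the same proportion of the nodes on average \cite{CS}. On general networks the two algorithms differ in kind. Take a star and fix $p\in(0,1)$. If the center is a seed, one pull round infects every node. If it is not, the round infects at most one node. So for pull $I_1/n$ converges weakly to a variable that equals $1$ with probability $p$ and $p$ otherwise. The same happens if push and pull are used together. Neither theorem above extends to these algorithms.

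\subsection{The worst networks}\label{ss:worst}

We now show that Theorem \ref{t:fluid} is close to optimal. A \emph{valve} of width $D$ consists of an \emph{entrance}, an \emph{exit} and $D$ \emph{middle} nodes, each adjacent to both. A \emph{valve tree} has one valve for each vertex of a rooted binary tree, with the exit of each valve joined to the entrances of its children.

We will slow the entrances down by joining them to a \emph{reservoir} of nodes of very high degree. An entrance then selects one of its middle nodes about $D$ times as often as it selects its parent's exit, so the data moves down the tree much more easily than up. To estimate passage times we use that, by \eqref{e:pi}, a node of degree $d$ needs at most $d/m$ rounds on average to select one of $m$ given neighbors.

\begin{theorem}\label{t:fail}
Suppose $p_n\log^2n\to0$ and $np_n\to\infty$. There are networks with $n$ nodes and times $t_n$ such that $I_{t_n}/n$ converges weakly to a variable that equals $0$ with probability $1/e$ and $1$ otherwise.
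\end{theorem}

\begin{proof}
Let $k=\lceil\log_2n\rceil$. Choose integers $\gamma\to\infty$ with $\gamma\le k$ and $\gamma^2k^2p\to0$. Put $D=\gamma^2k$ and $t=\gamma kD$. Let $N$ be the largest integer such that
\[
m\doteq n-D^2-N(D+2)\ge1/p.
\]
Take a valve tree with $N$ valves of width $D$ and at most $k$ levels. Join all entrances to all nodes of a reservoir of size $D^2$. Arrange the remaining $m$ nodes in a binary tree $Y$ with at most $k$ levels, and join its root to the root entrance. Then $mp\to1$, so $Y$ has no seed with probability tending to $1/e$. All but $o(n)$ nodes lie in valves.

Suppose $Y$ has a seed. The data leaves $Y$ in $O(k)$ rounds on average and crosses each valve in $O(D)$ rounds on average. By Markov's inequality, a given valve node is still susceptible at time $t$ with probability $O(kD/t)\to0$. So $I_t/n\to1$ in probability.

Suppose $Y$ has no seed. Say that an entrance \emph{leaks} if it selects its parent's exit in one of the $t$ rounds. Entrances leak independently, with probability at most $ct/D^2=c/\gamma\le1/4$. Fix a valve node $v$. Let $\mathcal V$ consist of its valve, the ancestors of that valve, and all valves reached from these by descending through leaking entrances. Then $\E|\mathcal V|\le k\sum_{i\ge0}2^i4^{-i}=2k$.

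The walk $B_v(t)$ stays in $Y$ and the valves of $\mathcal V$, unless a reservoir node selects an entrance of $\mathcal V$. So $v$ is infected at time $t$ with probability at most
\[
2k(D+2)p+2k\,D^2ct/N\to0.
\]
Hence $I_t/n\to0$ in probability.
\end{proof}

The next theorem, together with Theorem \ref{t:fluid}, gives \eqref{e:main}.

\begin{theorem}\label{t:lower}
Let $p_0<1$. There are $C$ and $n_0$, depending only on $c$ and $p_0$, such that
\[
\mathcal E(n,p)\ge p^3e^{-C(1+\Lambda)}\qquad\text{for }n\ge n_0,\ 0<p\le p_0.
\]
Consequently $\mathcal E(n,p)=\exp(-\Theta(\sqrt{\log n}))$ for each fixed $p\in(0,1)$.
\end{theorem}

\begin{proof}
\emph{Parameters.} For a small constant $a_1>0$ put
\[
h=\lceil a_1\Lambda\rceil,\qquad g=\Big\lfloor\frac{6\log_2n}{h(h+6)}\Big\rfloor,\qquad k=gh,\qquad N=2^{k-1}.
\]
Then $g=O(p^{-1/2})$, and $g$ exceeds any given constant if $a_1$ is small and $n$ is large. Write $b_i=2^ib$, $n_0=1$ and $n_i=b_1\cdots b_i$, where $b$ is the largest integer with $4Nn_h\le n$. (Within this proof $n_0$ denotes this layer size.) Set
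\[
D=48cg,\qquad K=2k(D+2)+h,\qquad\tau=\Big\lfloor\frac b{24cgK2^h}\Big\rfloor.
\]
Since $\log_2n=kh/6+k+O(h^2)$, we have $\log_2b=k/6+O(h)$ with an absolute implied constant. For large $g$ it follows that
\[
N\ge b_{h+1}^2,\qquad\tau\ge D,\qquad Nn_h\ge2^{-h-2}n.
\]

\emph{The network.} Take a complete valve tree of width $D$ with $k$ levels, and let $u$ be its root entrance. Group the levels, from the top, into $h$ \emph{stages} of $g$ levels each. For each of the $N$ bottom exits, let $L_0$ consist of that exit and add its own layers $L_1,\dots,L_h$ with $|L_i|=n_i$. Add one common reservoir $L_{h+1}$ of size $n_{h+1}$. Join consecutive layers completely. Join each entrance of stage $j$ to $2^jD\tau\le b$ reservoir nodes. This uses at most $4Nn_h$ nodes, and we attach the remaining ones as leaves to a reservoir node.

A node of $L_i$, $0\le i\le h$, has degree between $n_{i+1}$ and $2n_{i+1}$. A reservoir node has degree at least $Nn_h\ge n_{h+1}b_{h+1}$. So a node of $L_i$, $1\le i\le h$, is selected on average at most $2c/b_i$ times per step. A node of the tree is selected by nodes outside the tree on average at most $c/b$ times per step. We follow the walk from a node $v$ in one of the copies of $L_h$.

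\emph{Through the layers.} Suppose the walk consists of one node from each of $L_i,\dots,L_h$, where $i\ge1$. In one step, nobody joins with probability at least $1-4c/b_i$. With probability at least $(c/2b_i)(1-4c/b_i)$, exactly one node joins and it belongs to $L_{i-1}$. So with probability at least
\[
(c/2)(1-4c/b_i)^{b_i}\ge e^{-8c}/2,
\]
the next change is of this kind and occurs within $b_i$ steps. Hence, with probability at least $e^{-O(h)}$, the walk consists of one node from each of $L_0,\dots,L_h$ at some step before $2b_h$. Condition on this, and count steps from that moment.

\emph{Through the tree.} For now let only tree nodes join. Call the $k$ valves between $u$ and $L_0$ the \emph{spine}. The other valves hang from it by single links, so the joining steps of the spine nodes depend only on the selections of the spine nodes.

Let $R_h=0$, and let $R_{j-1}$ be the step in which the top spine entrance of stage $j$ joins. The data crosses a valve of stage $j$ downward in at most $2^{j+1}\tau+D+4\le3\cdot2^j\tau$ rounds on average; in the bottom valve it only has to reach the exit. Put $\ell_j=6g2^j\tau$. By Markov's inequality the data crosses stage $j$ in a given window of $\ell_j$ rounds with probability at least $1/2$. So $R_{j-1}-R_j\le\ell_j$ with probability at least $1/2$, given the steps up to $R_j$. With probability at least $2^{-h}$ this holds for every $j$, and then
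\[
R_0+\tau\le R_j+2\ell_j,\qquad1\le j\le h.
\]
Condition on selections of the spine for which this is so.

Consider an entrance in a subtree hanging from a spine valve of stage $j$. Say that it leaks if it selects its parent's exit in one of the $2\ell_j$ steps after $R_j$. These events are independent and have probability at most $2\ell_jc/(2^jD\tau)=1/4$. Up to step $R_0+\tau$, the walk can enter valves off the spine only by descending through leaking entrances. The expected number of valves that can be reached in this way is at most $k\sum_{i\ge1}2^{i-1}4^{-i}=k/2$. So, with probability at least $1/2$, the walk has at most $K$ nodes at step $R_0+\tau$.

Given this, a node outside the tree selects a member by that step with probability at most $2\ell_hKc/b\le1/2$. If none does, the restricted walk is the true walk.

\emph{Conclusion.} The total number of steps used is at most $2b_h+2\ell_h\le3b_h$. So, with probability at least $e^{-O(h)}$, there are at least $\tau$ values of $t\in[1,3b_h]$ with $u\in B_v(t)$ and $|B_v(t)|\le K$. Sum over the $Nn_h$ choices of $v$ and average over $t$. For some $t$,
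\[
M(u,t)\ge Nn_h\,e^{-O(h)}\frac\tau{3b_h}\ge n\,g^{-3}e^{-O(h)}.
\]
Finally $K=O(g^2h)=O(h/p)$, so $(1-p)^K\ge e^{-Ch}$ with $C$ depending on $c$ and $p_0$. The lower bound of Lemma \ref{l:var} and $g=O(p^{-1/2})$ complete the proof.
\end{proof}

\subsection{The number of rounds to reach a given level}\label{ss:rounds}

Define
\[
\nu_\lambda\doteq\inf\{t:I_t\ge\lambda n\},\qquad\bar\nu_\lambda\doteq\inf\{t:\varphi_t\ge\lambda\}.
\]
The following extends \cite[Theorem 4]{CS} to all networks, including those on which $\bar\nu_\lambda$ grows with $n$.

\begin{corollary}\label{c:rounds}
Fix $p\in(0,1)$ and let $\eta=\mathcal E(n,p)^{1/4}=\exp(-\Theta(\sqrt{\log n}))$. On every network with $n$ nodes, the following hold together with probability at least $1-\eta^2$.
\begin{enumerate}
\item[1)] $\nu_\lambda=\bar\nu_\lambda$ for every $\lambda$ at distance more than $\eta^2$ from all $\varphi_t$.
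\item[2)] $\bar\nu_\lambda/(1+\eta)\le\nu_\lambda\le(1+\eta)\bar\nu_\lambda$ for every $\lambda\in(0,1)$ outside a deterministic set of measure $O(\eta\log n)$.
\end{enumerate}
The implied constants depend only on $c$ and $p$.
\end{corollary}

\begin{proof}
By Markov's inequality, $\sup_t|I_t/n-\varphi_t|\le\eta^2$ with probability at least $1-\eta^2$. This event implies 1).

For 2), put $t_0=0$ and $t_{j+1}=\lfloor(1+\eta)(t_j+1)\rfloor$, and stop at the first term $t_*\ge n^2$. There are $O(\eta^{-1}\log n)$ terms. The degrees on a shortest path sum to at most $3n$, because no node has more than three neighbors on it \cite{FPRU}. So a seed infects any given node in at most $3n$ rounds on average, and $1-\varphi_{t_*}\le(1-p)^n+3/n$.

Exclude the $\lambda$ that exceed $\varphi_{t_*}$ or lie within $\eta^2$ of some $\varphi_{t_j}$. For any other $\lambda$, either $\nu_\lambda=\bar\nu_\lambda=0$, or both lie in the same interval $[t_j+1,t_{j+1}]$.
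\end{proof}

\section{Conclusion}

A randomly seeded push epidemic is predictable on every undirected network once the seed density is slightly above $1/\log^2n$, and on some networks it is unpredictable below that density. The proof combines two features of the algorithm. A node makes only boundedly many selections per round, which limits its influence over short times. Every link can be used in both directions, which allows the backward walk to be reversed over long times.

Some questions remain. The exponents in \eqref{e:main} differ by a factor of order $\log(2/p)$, which leaves a power of $\log\log n$ in the threshold. Theorem \ref{t:clt} covers $o(\log n)$ rounds, and the proof of Theorem \ref{t:lower} shows that the $\sqrt n$ scaling cannot hold at all times on all networks. It would be interesting to know on which networks it does.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:clt}]
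In this proof constants may also depend on $p$. Let $t=o(\log n)$ and $F=\sum_{s\le t}\alpha_sI_s$ with $\sum|\alpha_s|\le1$. We first show that $F$ is asymptotically normal if $\var(F)\ge n^{2/3}$.

Number the nodes $1,\dots,n$. Let $X_x$ consist of the seed indicator of $x$ and its selections in the $t$ rounds. Let $X'$ be an independent copy of $X$. Write $X^x$ for $X$ with $X_x$ replaced by $X_x'$, and $\Delta_xF=F(X)-F(X^x)$. Let $\Gamma_x(X)$ be the set that would be infected in $t$ rounds if $x$ were the only seed. It has at most $A\doteq(1+c)^t=n^{o(1)}$ nodes. Resampling $x$ can change only the states of the nodes of $\Gamma_x(X)\cup\Gamma_x(X^x)$, so $|\Delta_xF|\le2A$.

\emph{Few nodes matter to a given node.} Let $\Pi$ be the maximum, over $v$ and $s\le t$, of the number of $x$ whose resampling changes the state of $v$ after $s$ rounds. We claim that $\|\Pi\|_2=O(\log n)$.

If $v$ is infected under $X$, all such $x$ lie on one path along which it was infected, so there are at most $t+1$. Suppose $v$ is susceptible. Let $N=|B_v(s)|-1$. Let $N'$ count the pairs $(x,j)$ with $j\le s$ such that $x\notin B_v(j-1)$ and $X_x'$ selects a member of $B_v(j-1)$ in step $j$. At most $1+N+N'$ nodes matter to $v$.

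Given the earlier steps, the increments of $N$ and $N'$ in a step are independent sums of independent Bernoulli variables with the same mean. Since $e^{1/3}-1<1-e^{-1}$, this gives $\E[e^{N'/3-N}]\le1$. Also, $v$ is susceptible with $N\ge y$ with probability at most $e^{-py}$. A union bound over $v$ and $s$ gives $\Pi=O(\log n)$ with probability at least $1-n^{-2}$. Since $\Pi\le n$, the claim follows.

\emph{Second differences.} Fix $y$ and let $\Gamma=\Gamma_y(X)\cup\Gamma_y(X^y)$. Resampling a node $x\notin\Gamma$ changes neither of these two sets. For such $x$, we have $\Delta_x\Delta_yF=0$ unless resampling $x$ changes the state of a node of $\Gamma$ at some time $s\le t$, under $X$ or under $X^y$. Since $|\Gamma|\le2A$ and $|\Delta_x\Delta_yF|\le4A$,
\begin{equation}\label{e:second}
\Big\|\sum_{x\ne y}|\Delta_x\Delta_yF|\Big\|_2\le8A^2\big(1+2(t+1)\|\Pi\|_2\big)=n^{o(1)}.
\end{equation}

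\emph{The martingale.} The variables $D_x\doteq\E[\Delta_xF\mid X_1,\dots,X_x]$ are martingale differences. They are bounded by $2A$ and sum to $F-\E[F]$. Let $V=\sum_xD_x^2$, so that $\E[V]=\var(F)$. For $x<y$ we have $\Delta_yD_x=0$, and for $x>y$ we have
\[
\Delta_yD_x=\E[\Delta_x\Delta_yF\mid X_1,\dots,X_x,X_y'].
\]
Therefore
\[
|\Delta_yV|\le4A^2+4A\sum_{x>y}\E\big[\,|\Delta_x\Delta_yF|\ \big|\ X_1,\dots,X_x,X_y'\big].
\]
For nonnegative $Y_x$ and a filtration $\mathcal G_x$, the dual form of Doob's maximal inequality says that $\|\sum\E[Y_x\mid\mathcal G_x]\|_2\le2\|\sum Y_x\|_2$. With \eqref{e:second} this gives $\|\Delta_yV\|_2\le n^{o(1)}$. By the Efron--Stein inequality,
\[
\var(V)\le\frac12\sum_y\|\Delta_yV\|_2^2\le n^{1+o(1)}.
\]
If $\var(F)\ge n^{2/3}$, then $V/\var(F)\to1$ in probability and $\max_x|D_x|/\sqrt{\var(F)}\to0$ uniformly. McLeish's theorem \cite{Mc} says that a sum of martingale differences converges weakly to $N(0,1)$ if the largest difference tends to $0$ in $L^2$ and the sum of their squares tends to $1$ in probability. So $F$ is asymptotically normal.

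\emph{The two statements.} Let $\chi_x$ be the seed indicator of $x$. The state of every node is increasing in $\chi_x$. Keeping only the term of $x$ itself gives
\[
\cov(I_t,\chi_x)\ge p\,\p(x\text{ is susceptible after }t\text{ rounds}).
\]
By the inequalities of Bessel and Cauchy--Schwarz,
\[
\var(I_t)\ge\sum_x\frac{\cov(I_t,\chi_x)^2}{p(1-p)}\ge pn(1-\varphi_t)^2.
\]
This proves 1). For fixed $t$ we have $\var(F)\le4A^2n=O(n)$, so the covariances in 2) are bounded. Along a subsequence on which they converge, either $\var(F)/n\to0$ or $\var(F)\ge n^{2/3}$ eventually. The Cram\'er--Wold device gives 2).
\end{proof}

\end{document}
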